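# The Spectral Bias of Shallow Networks Is Shaped Jointly by the Non-linearity and the Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel regime, a wide shallow network selects the interpolant of least cost, for a cost determined by its activation $\phi$ and its initialization. Sahs, Pyle, Anselmi and Patel interpreted this cost as the Fourier penalty $|k|^{D-1}/|\hat\phi(|k|)|^2$. Their derivation needs weights of unit length, unless $\phi$ is homogeneous, and an improper uniform distribution of biases. We determine the penalty for proper bias distributions and for Gaussian weights, including its leading constant. For Gaussian weights we treat every activation under which all smooth functions have finite cost, and obtain an explicit penalty depending on position and frequency. For tanh, the logistic function, SoftPlus and SiLU, the penalty is instead built from a stretched exponential of the Laplacian of hyperbolic space. In each case the cost and the penalty differ by a compact form. As the inputs become dense, the trained network therefore agrees with the minimizer of the penalty up to a vanishing relative error, uniformly over the labels.

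## I. Introduction

An overparameterized network can fit its training data in many ways, and its predictions depend on which fit the training algorithm selects. In the kernel regime the selected fit minimizes a Hilbert norm. To understand this implicit bias, one needs a formula for the norm in terms of the fitted function.

For ReLU, Williams et al. [2] found a weighted curvature penalty in one dimension. Jin and Montúfar [3] obtained a multivariate formula for symmetric initializations, using the Radon transform as in Ongie et al. [4]. Sahs et al. [1] extended that formula formally to other activations and derived the spectral penalty $|k|^{D-1}/|\hat\phi(|k|)|^2$. They point out two obstacles. Random weight lengths add an integration that their method cannot invert. Also, their passage to Fourier space requires a constant bias density, which no probability distribution has.

Other rigorous results identify the function space for particular activations. For powers of ReLU on bounded domains it is a Sobolev space [5]–[7]. Holzmüller and Schölpple [8] prove the same on the sphere for piecewise smooth activations whose only singularity is at zero, and conjecture that other locations behave similarly. For smooth activations they show that the space lies in every Sobolev space, and Murray et al. [9] bound the spherical eigenvalues for tanh from above. Dus [10] inverts the network representation for a class of singular activations, with a total variation cost. These works do not give the kernel-regime penalty for a general activation with random weight lengths.

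**Main Contributions.**

- For unit weights, we incorporate a proper, possibly asymmetric, bias density into the spectral penalty of [1] (Theorem 1, case U).
- For Gaussian weights, we find the penalty of every activation of finite smoothness. We assume no homogeneity, piecewise structure or invertibility of $\hat\phi$ (case G).
- For the usual sigmoids with Gaussian weights, we find the function space and the penalty in terms of hyperbolic geometry (case S).
- In all three cases, we show that the penalty asymptotically determines the trained network. This is stronger than equivalence of norms.

Proofs are in the Appendix.

## II. Parameterization and Training Regime

Consider the network
$$f(x)=H^{-1/2}\sum_{i=1}^H v_i\,\phi(w_i\cdot x+b_i),\qquad x\in\mathbb R^D,$$
with independent, identically distributed $(w_i,b_i)$. As in [1], put $\omega=|w|$, $\xi=w/\omega$ and $\gamma=-b/\omega$. Throughout, $\phi$ is real and $\int\phi(z)^2(1+z^2)^{-N}dz<\infty$ for some $N$. The inputs lie in an arbitrary compact subset $X$ of the open ball $B_R$.

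The cost of a function on $X$ is
$$\mathcal C_X(f)=\inf\big\{\mathbb E\,c(w,b)^2:\ f(x)=\mathbb E[c(w,b)\phi(w\cdot x+b)]\text{ for all }x\in X\big\}.$$
It is the squared norm of the reproducing kernel Hilbert space on $X$ with kernel $K(x,y)=\mathbb E[\phi(w\cdot x+b)\phi(w\cdot y+b)]$.

Train only the $v_i$, starting at zero, by gradient descent with a small step on the square loss. This gives the interpolating $v$ of least norm. If the Gram matrix of $K$ is invertible, the law of large numbers shows that, as $H\to\infty$, the fit converges almost surely at each point of $X$ to
$$f_{\rm net}=\arg\min\{\mathcal C_X(f):f(x_n)=y_n\text{ for all }n\}.$$

We write $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $k^\circ=k/|k|$. The Radon transform is $\mathcal R$. The sign $\asymp$ means equality up to constant factors, and $\sim$ means that the ratio tends to one. We also set
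$$|k|_x^2=|k|^2+(k\cdot x)^2,\qquad \mathrm{Op}(c)f(x)=(2\pi)^{-D}\int e^{ik\cdot x}c(x,k)\hat f(k)\,dk .$$

## III. Kernel Regime

### A. The Penalty

**Case U: unit weights.** Let $\omega=1$. Let $(\xi,\gamma)$ have a probability density $\eta_0$ with finite moments of all orders, smooth and positive for $|\gamma|\le4R$. For large $|t|$, let $\hat\phi(t)$ be smooth and nonzero, with $|\hat\phi^{(n)}(t)|\le C_n|t|^{-n}|\hat\phi(t)|$ for all $n$. Assume also that $\eta_0>0$ almost everywhere or that $\phi$ is real analytic away from zero. This includes the step, powers of ReLU, the half-exponential and $\log|z|$. Define the local spectrum
$$m(x,k)=(2\pi)^{D-1}\frac{|\hat\phi(|k|)|^2}{|k|^{D-1}}\Big(\eta_0(k^\circ,k^\circ\!\cdot x)+\eta_0(-k^\circ,-k^\circ\!\cdot x)\Big).\tag{1}$$

**Case G: Gaussian weights, finite smoothness.** Let $(w,b)$ be standard Gaussian. Other variances reduce to this by rescaling $x$ and the argument of $\phi$. Introduce the entire function $\Phi(\zeta)=\int\phi(z)e^{-z^2/4-i\zeta z}dz$, and assume that for some $c,N>0$,
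$$T(\lambda):=\int_\lambda^\infty|\Phi(t)|^2t^{-D}dt\ge c\lambda^{-N}\qquad(\lambda\ge1).\tag{2}$$
Define
$$m(x,k)=(2\pi)^{\frac{D-3}2}\int_{\mathbb R}|t|^{-D}\exp\Big(-\frac{|k|_x^2}{2t^2}\Big)\Big|\Phi\Big(t+\frac{i\,k\cdot x}{2t}\Big)\Big|^2dt.\tag{3}$$

In both cases the spectral penalty is $1/m(x,k)$. Only large $k$ and $x\in B_R$ matter, so we extend it as follows. Fix a smooth compactly supported map $\iota:\mathbb R^D\to B_{2R}$ that is the identity on $B_R$. Fix a smooth radial $\chi_\infty:\mathbb R^D\to[0,1]$ that vanishes on a sufficiently large ball and equals one near infinity. Put
$$\sigma(x,k)=\chi_\infty(k)\,m(\iota(x),k)+1-\chi_\infty(k),\qquad \mathcal P(f)=\|\mathrm{Op}(\sigma^{-1/2})f\|_{L^2}^2+\|f\|_{L^2}^2.\tag{4}$$

**Case S: Gaussian weights, sigmoids.** Let $(w,b)$ be standard Gaussian. Suppose that for some integer $j\ge0$, some $a>0$ and some complex $c_0\ne0$,
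$$\phi^{(j)}(z)=\frac{c_0}{z-ia}+\frac{\bar c_0}{z+ia}+\phi_1(z).$$
Here $\phi_1$ is holomorphic and polynomially bounded on $\{|\operatorname{Im}z|<a'+\epsilon_0|\operatorname{Re}z|\}$, for some $a'>a$ and $\epsilon_0>0$. Examples are:

| | tanh | logistic | SiLU | SoftPlus | sech | $1/(1+z^2)$ | arctan |
|---|---|---|---|---|---|---|---|
| $j$ | 0 | 0 | 0 | 1 | 0 | 0 | 1 |
| $a$ | $\pi/2$ | $\pi$ | $\pi$ | $\pi$ | $\pi/2$ | 1 | 1 |
| $\lvert c_0\rvert$ | 1 | 1 | $\pi$ | 1 | 1 | $1/2$ | $1/2$ |

The norm $|k|_x$ is dual to the metric that makes $\mathbb R^D$ the hyperboloid model $\mathbb H$ of hyperbolic space. Its volume element is $dx/\langle x\rangle$, and its Laplacian is
$$\Delta_{\mathbb H}=\Delta+(x\cdot\nabla)^2+(D-1)\,x\cdot\nabla .$$
Put
$$\rho(\lambda)=\frac{\sqrt3\,e^{-a^2/3}\,(2a\lambda)^{(2D+4j-1)/3}}{2\,(2\pi)^{(D+2)/2}\,|c_0|^2\,(2a)^{D+2j-1}}\,\exp\Big(\tfrac32(2a\lambda)^{2/3}\Big).\tag{5}$$
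Let $\Gamma$ be any real, self-adjoint, classical pseudodifferential operator of order zero on $L^2(\mathbb H)$ whose kernel is compactly supported and whose principal symbol over $B_{2R}$ is $a^2|k|^2/(4|k|_x^2)+\frac12\log\langle x\rangle$. Define
$$\mathcal P(f)=\big\|e^{\Gamma}\rho\big(\sqrt{1-\Delta_{\mathbb H}}\big)^{1/2}f\big\|_{L^2(\mathbb H)}^2.\tag{6}$$
The factor $e^\Gamma$ is bounded and invertible, so it does not affect which functions have finite penalty.

In every case, let $\mathcal P_X(f)=\inf\{\mathcal P(F):F|_X=f\}$. Let $f_{\mathcal P}$ minimize $\mathcal P_X$ among the interpolants of the data.

**Theorem 1.** *In each of the cases U, G and S, functions of finite penalty are continuous on $B_R$, and the following hold.*

*(a) We have $\mathcal C_X\asymp\mathcal P_X$. On the Hilbert space with squared norm $\mathcal P_X$ there is a compact self-adjoint operator $Z$ such that*
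$$\mathcal C_X(f)=\mathcal P_X(f)+\langle Zf,f\rangle .$$

*(b) The Gram matrix of $K$ at distinct inputs is invertible. There is a function $\varepsilon(\delta)$, tending to zero with $\delta$, such that*
$$\mathcal P_X(f_{\rm net}-f_{\mathcal P})\le\varepsilon(\delta)\,\mathcal P_X(f_{\mathcal P})$$
*for every finite $\delta$-dense set of inputs in $X$ and every choice of labels.*

The step from (a) to (b) follows the principle, known in spatial statistics, that compactly perturbed covariances give asymptotically equivalent predictors; see Kirchner and Bolin [11]. The main work is in (a).

### B. Fourier Interpretation

Formally setting $\eta_0\equiv1$ in (1) recovers the penalty of [1]. For a proper density, frequency $k$ at position $x$ is cheap when many neurons have zero-planes through $x$ normal to $k$.

The densities $\eta_+$ and $\eta_-$ of the two orientations of that plane enter as $1/(\eta_++\eta_-)$. The inverse dual Radon transform used in [1] splits a function equally between the orientations, which gives $\frac14(1/\eta_++1/\eta_-)$. These agree only when $\eta_+=\eta_-$, as happens under the symmetry assumption of [3].

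For piecewise smooth activations, (3) simplifies.

**Corollary 2.** *Let the weights be Gaussian. Let $\phi$ be piecewise smooth with finitely many breakpoints $z_i$, and let its derivatives on each piece be polynomially bounded. Suppose some derivative jumps. Let $n\ge0$ be the least such order and $d_i$ the jump of $\phi^{(n)}$ at $z_i$. Then (2) holds and, uniformly for $x\in B_{2R}$,*
$$m(x,k)\sim\frac{(2\pi)^{(D-3)/2}}{|k|^{D+2n+1}}\sum_i d_i^2\int_{\mathbb R}|s|^{D+2n}e^{-s^2/2-(z_i-s\,k^\circ\cdot x)^2/2}\,ds .$$
*The functions of finite cost are the restrictions to $X$ of $H^{(D+2n+1)/2}(\mathbb R^D)$.*

A single breakpoint at zero gives a multiple of $|k|_x^{-D-2n-1}$, so the hyperbolic metric appears here too. For ReLU with $D=1$ we get $m\sim2/(\pi(1+x^2)^2k^4)$, which matches the curvature weight in [3]. For the saturating ReLU, the penalty in [1] is infinite at a lattice of frequencies. Random weight lengths remove these poles.

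Taking $X$ to be a sphere gives the Sobolev order of [8] for breakpoints at any location. This confirms the conjecture there for one hidden layer with random biases.

Case G also extends to the tangent kernel of both layers, $K_\phi+(1+x\cdot y)K_{\phi'}$. Suppose $\phi$ is locally absolutely continuous and $\phi'$ satisfies the growth condition and (2). Then Theorem 1 holds for this kernel with $m=m_\phi+\langle x\rangle^2m_{\phi'}$.

### C. Limits on the Activation Function

Condition (2) is necessary for any penalty of polynomial growth.

**Proposition 3.** *Let the weights be Gaussian and let $X$ be a closed ball about the origin. Then (2) holds if and only if every smooth function has finite cost on $X$.*

The usual smooth activations cannot be added to case U with their Fourier penalties from [1].

**Proposition 4.** *Let $\omega=1$, let $\eta_0$ be any probability density with finite moments, and let $X$ be a closed ball. Suppose $\phi$ is holomorphic and polynomially bounded in a strip about $\mathbb R$, and $\phi^{(n)}(z)\to0$ as $z\to\pm\infty$ for some $n$. Then $\sup_y\mathcal C_X(F(\cdot-y))=\infty$ for every nonzero band-limited $F\in L^2$.*

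A penalty depending only on frequency gives all these translates the same value. If it is finite on one such $F$, no multiple of it bounds the cost.

## IV. Discussion

The activation and the initialization enter the penalty together. For example, the penalty for tanh in [1] grows like $e^{\pi|k|}$, up to powers of $|k|$. Under Gaussian initialization, rare neurons with long weights reduce the exponent to $\frac32(\pi\lambda)^{2/3}$, where $\lambda$ is hyperbolic frequency.

Our results hold for fixed $D$ and $R$, and we give no rate for $\varepsilon(\delta)$. They do not cover entire activations such as erf and GELU, non-Gaussian laws for the weight length, or the adaptive regime.

## Appendix

### A. From the Kernel to the Trained Network

Let $\mathcal G$ be the Hilbert space with squared norm $\mathcal P$. For $u\in C_c^\infty(B_R)$, let $u^\sharp\in\mathcal G$ represent the functional $f\mapsto\int fu\,dx$. Let $\mathcal V$ be the closure of the set of these $u^\sharp$, and put
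$$Q(u)=\iint K(x,y)u(x)u(y)\,dx\,dy=\mathbb E\Big(\int u(x)\phi(w\cdot x+b)\,dx\Big)^2 .$$

**Lemma 5.** *Suppose $Q(u)=\langle(I+Z_0)u^\sharp,u^\sharp\rangle$, where $Z_0$ is compact and self-adjoint on $\mathcal V$ and $I+Z_0$ is injective. Then Theorem 1 holds.*

*Proof.* Since $Q\ge0$, the Fredholm alternative gives $I+Z_0\ge c>0$. Thus $Q(u)\asymp\|u^\sharp\|^2$.

By continuity of translations in $L^2$, the feature $\phi(w\cdot x+b)$ is mean-square continuous in $x\in B_R$. Hence, as $u$ runs through mollifiers shrinking to $x$, the vectors $u^\sharp$ converge locally uniformly in $x$ to some $e_x\in\mathcal V$, and $e_x$ is continuous in $x$. Every $f\in\mathcal G$ therefore has the continuous version $f(x)=\langle f,e_x\rangle$, and $K(x,y)=\langle(I+Z_0)e_x,e_y\rangle$.

The $e_x$ are linearly independent. In cases U and G this holds because $C_c^\infty\subset\mathcal G$. In case S it holds because $\rho(\sqrt{1-\Delta_{\mathbb H}})^{-1/2}$ is injective on Sobolev spaces of negative order. So the Gram matrices are invertible.

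Restriction to $X$ identifies $\mathcal V_X=\overline{\operatorname{span}}\{e_x:x\in X\}$ isometrically with the space normed by $\mathcal P_X^{1/2}$. Let $Z_X$ be the compression of $Z_0$ to $\mathcal V_X$, and write $(I+Z_X)^{-1}=I+Z$. Then $Z$ is compact, and the inner product $\langle(I+Z)\cdot,\cdot\rangle$ has reproducing kernel $K$. This proves (a).

The difference $d=f_{\rm net}-f_{\mathcal P}$ vanishes at the inputs. Minimality gives $\langle f_{\mathcal P},d\rangle=0$ and $\langle(I+Z)f_{\rm net},d\rangle=0$. Consequently
$$c\|d\|^2\le\langle(I+Z)d,d\rangle=-\langle f_{\mathcal P},Zd\rangle\le\|f_{\mathcal P}\|\,\|Zd\|.$$
Unit vectors of $\mathcal V_X$ that vanish on $\delta_n$-dense sets, with $\delta_n\to0$, tend to zero pointwise by continuity of $e_x$. They therefore tend to zero weakly. Since $Z$ is compact, $\|Zd\|/\|d\|\to0$ uniformly as $\delta\to0$. This proves (b). ∎

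### B. The Local Spectrum for Gaussian Weights

We transform in the bias and substitute $k=tw$, as in the Fourier slice method [12]. The square root of the bias density stays inside the transform. The result is a vector-valued evolutionary spectrum in the sense of Priestley [13].

Write $w=k/t$ and $\mu=w\cdot x$, and define functions of $t\in\mathbb R$ by
$$A_n(x,k)(t)=(2\pi)^{(D-3)/4}|t|^{-D/2}e^{-(|w|^2+\mu^2)/4}\,\Phi^{(n)}(t+i\mu/2),\qquad A=A_0 .$$
Norms in this subsection are those of $L^2(dt)$, so $m=\|A\|^2$.

**Lemma 6.** *For every $\phi$ satisfying the growth condition,*
$$K(x,y)=(2\pi)^{-D}\int e^{ik\cdot(x-y)}\langle A(x,k),A(y,k)\rangle\,dk,\qquad\int\sup_{|x|\le2R}\|\partial_x^\beta A\|^2dk<\infty.\tag{7}$$
*For $|x|\le2R$, $|k|\ge1$ and every $\epsilon\in(0,1)$,*
$$m\le C|k|^{-D},\qquad\|\partial_x^\beta\partial_k^\alpha A\|\le C_{\alpha\beta\epsilon}|k|^{-|\alpha|}\|A\|^{1-\epsilon}.\tag{8}$$
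*If (2) holds, then also $m\ge c|k|^{-4N}$ for large $|k|$.*

*Proof.* Completing the square gives
$$e^{-\mu^2/4}\Phi^{(n)}(t+i\mu/2)=\int(-iz)^n\phi(z)e^{-(z-\mu)^2/4}e^{-itz}dz.\tag{9}$$
Thus the Fourier transform of $b\mapsto e^{-b^2/4}\phi(\mu+b)$ is $e^{it\mu-\mu^2/4}\Phi(t+i\mu/2)$. Plancherel's theorem in $b$ and the substitution $k=tw$ give the identity in (7).

Regard $\mu$ for a moment as an independent variable. The function (9) and its $\mu$-derivative have $L^2(dt)$ norms of polynomial growth in $\mu$. Apply $\sup_\mu|F|^2\le\int(|F|^2+|\partial_\mu F|^2)d\mu$ to (9) divided by a large power of $\langle\mu\rangle$. This bounds (9) by $\langle\mu\rangle^{N_n}h_n(t)$ with $h_n\in L^2$. Since $|\mu|\le2R|w|$,
$$|A_n|\le C|t|^{-D/2}e^{-|w|^2/8}h_n(t).\tag{10}$$
Each $\partial_x^\beta\partial_k^\alpha A$ is $t^{-|\alpha|}$ times a combination of the $A_n$ with coefficients polynomial in $x$ and $w$. So (10) gives the integrability in (7). Because $|t|^{-1}=|w|/|k|$, it also gives $\|\langle w\rangle^lA_n\|\le C_{ln}|k|^{-D/2}$ for all $l$ and $n$.

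Now let $|k|\ge1$. Differentiation at fixed $x$ and $k$ gives
$$\partial_tA_n=\frac{|w|^2+\mu^2-D}{2t}A_n+\Big(1-\frac{i\mu}{2t}\Big)A_{n+1}.\tag{11}$$
The function $A_n$ vanishes to infinite order at $t=0$, since (9) is also bounded pointwise by a power of $\langle\mu\rangle$. Iterating (11) therefore bounds $A_n$ in every $H^l(\mathbb R)$, uniformly in $x$ and $k$. Hölder's inequality, applied to $A_n$ and to its Fourier transform, gives for every integer $q\ge1$
$$\|\langle w\rangle^lA_n\|\le\|A_n\|^{1-1/q}\|\langle w\rangle^{lq}A_n\|^{1/q},\qquad\|\partial_tA_n\|\le\|A_n\|^{1-1/q}\|\partial_t^qA_n\|^{1/q}.$$
The coefficient of $A_{n+1}$ in (11) has modulus at least one. Hence $\|A_{n+1}\|\le C\|A_n\|^{1-1/q}$. By induction, $\|\langle w\rangle^lA_n\|\le C\|A\|^{1-\epsilon}$ for all $l$, $n$ and $\epsilon$. This proves (8).

For $t\ge|k|^2$ we have $|w|\le1/|k|$ and $|\mu|\le2R/|k|$. Taylor expansion about $t+i\mu/2$ then yields
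$$|\Phi(t)|\le C\sum_{n<q}|\Phi^{(n)}(t+i\mu/2)|+C|k|^{-q}h_q(t).$$
Taking norms in $L^2([|k|^2,\infty),t^{-D}dt)$ gives $T(|k|^2)^{1/2}\le Cm^{1/4}+C|k|^{-q}$. Choose $q>N$ and use (2). ∎

### C. The Local Spectrum for Unit Weights

This computation is a version of the fact that weighted Radon normal operators are pseudodifferential [14].

The hypotheses place $|\hat\phi(t)|$ between two powers of $|t|$ for large $|t|$, and make it comparable on dyadic intervals. Split $\phi$ into low and high frequencies. The low part is smooth with polynomially bounded derivatives. The high part is smooth away from zero and decreases rapidly with all its derivatives. It is locally square integrable, hence lies in $L^2$. It follows that $|\hat\phi(t)|^2\le C/|t|$, and so $m\le C|k|^{-D}$.

Choose $\chi_0\in C_c^\infty(-4R,4R)$ equal to one on $[-3R,3R]$, and put $q=\chi_0(\gamma)\sqrt{\eta_0}$. The weight $\eta_0-q^2$ contributes a smooth kernel on $B_{2R}\times B_{2R}$. For the weight $q^2$, Plancherel's theorem in $\gamma$ and the two-to-one substitution $k=t\xi$ give the identity in (7), with the $\mathbb C^2$-valued amplitude
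$$A=\Big(\frac{2\pi}{|k|}\Big)^{\frac{D-1}2}\big(V(\pm k^\circ,\pm k^\circ\!\cdot x,\pm|k|)\big)_\pm,\qquad V(\xi,s,t)=\int q(\xi,s-z)\phi(z)e^{-itz}dz .$$
Here $V$ is the symbol of convolution by $\phi$ composed with multiplication by $q$. It therefore has the differentiable asymptotic expansion $\sum_n(-i)^n\hat\phi^{(n)}(t)\,\partial_s^nq(\xi,s)/n!$. The low part of $\phi$ contributes only $O(|t|^{-\infty})$.

For $|x|\le2R$ and large $|k|$ we conclude that
$$\|\partial_x^\beta\partial_k^\alpha A\|\le C|k|^{-|\alpha|}m^{1/2},\qquad|\partial_x^\beta\partial_k^\alpha(\|A\|^2-m)|\le C|k|^{-1-|\alpha|}m.\tag{12}$$

### D. Proof of Theorem 1 in Cases U and G

We use the following facts about the standard symbol classes $S^r_{1,0}$ [15].

- Operators of order $r$ map $H^s$ to $H^{s-r}$.
- The product $\mathrm{Op}(c)\mathrm{Op}(c')$ has symbol expansion $\sum_\alpha\partial_k^\alpha c\,(-i\partial_x)^\alpha c'/\alpha!$.
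- An operator with amplitude $c(x,y,k)$, in particular an adjoint, has symbol expansion $\sum_\alpha\partial_k^\alpha(-i\partial_y)^\alpha c|_{y=x}/\alpha!$.

For $M=\sigma^r\langle k\rangle^s$, let $S[M]$ consist of the symbols with $|\partial_x^\beta\partial_k^\alpha c|\le C_{\alpha\beta\epsilon}M\langle k\rangle^{\epsilon-|\alpha|}$ for all $\epsilon>0$. We have shown that $\sigma$ lies between a negative power of $\langle k\rangle$ and $C\langle k\rangle^{-1}$. By (8) or (12) and the chain rule, $\sigma^r\in S[\sigma^r]$. Also $S_{1,0}^{-l}\subset S[M]\subset S_{1,0}^{l}$ for large $l$. Taking enough terms in the expansions thus shows that each error after the leading term gains a factor $\langle k\rangle^{-1}$ in its weight.

Bounded frequencies in (7) contribute a smooth kernel. Apply the amplitude expansion to $\chi_\infty(k)\langle A(\iota(x),k),A(\iota(y),k)\rangle$, and cut the smooth kernels off outside $B_R\times B_R$. This gives
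$$Q(u)=\langle\tilde Ku,u\rangle_{L^2},\qquad\tilde K\in\mathrm{Op}\big(\sigma+S[\sigma\langle k\rangle^{-1}]\big).$$
Put $L=\mathrm{Op}(\sigma^{-1/2})$, $L'=\mathrm{Op}(\sigma^{1/2})$ and $P=L^*L+I$. Then $E=P\tilde K-I$ and $F=I-L'L$ have symbols in $S[\langle k\rangle^{-1}]$.

*Compactness.* For Schwartz $g$ and $f\in\mathcal G$ we have $\langle g,f\rangle_{\mathcal G}=\langle Pg,f\rangle_{L^2}$. Take $\chi\in C_c^\infty$ equal to one on $B_R$. Then
$$Q(u)=\langle\tilde Ku,u^\sharp\rangle_{\mathcal G}=\langle(I+E)u,u^\sharp\rangle_{L^2}=\langle u^\sharp,(I+\chi E^*)u^\sharp\rangle_{\mathcal G}.$$
Iterating $f=L'Lf+Ff$ gives
$$L\chi E^*f=\sum_{l<n}(L\chi E^*F^lL')\,Lf+(L\chi E^*F^n)f .$$
For large $n$, every operator in parentheses has order $-1/2$, as does $\chi E^*$. Each is compact on $L^2$: near the support of $\chi$ this is Rellich's theorem, and away from it the kernel is Schwartz. Hence $\chi E^*$ is compact on $\mathcal G$. Let $Z_0$ be the symmetric part of its compression to $\mathcal V$.

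*Injectivity.* Suppose $(I+Z_0)f=0$, with $f=\lim u_n^\sharp$. Then $Q(u_n)\to0$, and $u_n$ converges as a distribution to $u=Pf$, which is supported in $\overline{B_R}$. We claim that $u=0$.

In case G, mollifying in $b$ gives $\langle u,(\phi*\psi)(w\cdot x+b)\rangle=0$ for all $w$, $b$ and $\psi\in C_c^\infty$. By (2), $\phi$ is not a polynomial. As in [16], differentiation at $w=0$ shows that all moments of $u$ vanish. So $u=0$.

In case U, pass to a subsequence along which the contribution to $Q(u_n)$ of almost every $\xi$ tends to zero. For these $\xi$, the distribution $\phi(-\cdot)*\mathcal Ru(\xi,\cdot)$ vanishes on $(-4R,4R)$. Outside $[-R,R]$ it is smooth, and it vanishes there by positivity of $\eta_0$ or by analyticity. Thus $\hat\phi(-t)\hat u(t\xi)=0$ for large $t$. Since $\hat u$ is entire, $u=0$.

Now $(I+E^*)f=\tilde K^*Pf=0$, so $f$ lies in every Sobolev space. Therefore $\mathcal P(f)=\langle Pf,f\rangle_{L^2}=0$, and Lemma 5 applies. ∎

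For the tangent kernel, use the amplitude $(A_\phi,A_{\phi'},x_1A_{\phi'},\dots,x_DA_{\phi'})$. Estimates (7) and (8) pass to this direct sum. The component $A_{\phi'}$ supplies the lower bound and the injectivity.

### E. Proof of Theorem 1 in Case S

We first treat one direction $\xi$ in the coordinate $\xi\cdot x=\sinh\tau$, and then integrate over directions.

Put $\ell=\operatorname{arcsinh}R$, $J=[-\ell-1,\ell+1]$ and $c_*=\frac32(2a)^{2/3}$. For real $q$, Laplace's method at $\theta=(a^2/2|\lambda|)^{1/3}$ gives
$$W_q(\lambda)^2:=\int_0^1\theta^{-q}e^{-a^2/(2\theta^2)-2\theta|\lambda|}d\theta\sim\sqrt{2\pi/3}\;a^{1-q}(2a|\lambda|)^{(q-2)/3}e^{-c_*|\lambda|^{2/3}}.\tag{13}$$
Let $|\partial|$ be the Fourier multiplier $|\lambda|$, and let $[h]_q=\|W_q(|\partial|)h\|_{L^2}$. From (13) and $|W_q'|=W_{q-1}^2/W_q$ we get
$$W_q(\lambda+s)\le CW_q(\lambda)e^{C|s|^{2/3}},\qquad|W_q(\lambda+s)-W_q(\lambda)|\le CW_{q-2}(\lambda)e^{C|s|^{2/3}}.\tag{14}$$

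**Lemma 7.** *Let $h\in C_c^\infty(-\ell,\ell)$ and $q\in\mathbb R$.*

*(i) Let $\psi_y$ be a measurable family of functions, each holomorphic and bounded by $M_y$ within distance $\delta_y$ of $J$. Suppose $\int M_y^2e^{-2\delta_y\lambda}dy\le Ce^{-c'\lambda^{2/3}}$ for all $\lambda\ge0$, with $c'>c_*$. Then $\int|\int h\psi_y|^2dy\le C_q[h]_q^2$. This applies in particular if $\delta_y$ is constant and $\int M_y^2dy<\infty$.*

*(ii) If $\psi$ is holomorphic near $J$, then $[\psi h]_q\le C[h]_q$.*

*(iii) $[h]_{q+6}\asymp[h']_q$.*

*Proof.* There is a cutoff $\chi$ supported in $J$ and equal to one on $[-\ell,\ell]$, with $|\chi^{(n)}|\le C^{n+1}n!^{4/3}$ [17]. Suppose $|\psi|\le M$ within distance $\delta$ of $J$. Cauchy's estimates and the Leibniz rule give
$$|(\chi\psi)^{(n)}|\le CM(n+1)!\,\max(\delta^{-1},Cn^{1/3})^n .$$
Integrate by parts $n=\lfloor\min(\delta|\lambda|,(|\lambda|/C)^{3/4})\rfloor$ times. Stirling's formula yields
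$$|\widehat{\chi\psi}(\lambda)|\le CM\langle\lambda\rangle^2\big(e^{-\delta|\lambda|}+e^{-c|\lambda|^{3/4}}\big).$$
Part (i) follows from Parseval's identity and Cauchy–Schwarz. Part (ii) follows from (14) and Young's inequality. For (iii), use (13) when $|\lambda|\ge1$. When $|\lambda|<1$, apply (i) to $\hat h(\lambda)=\int h'(\tau)(e^{-i\lambda\tau}-1)/(i\lambda)\,d\tau$. ∎

For real $g\in C_c^\infty(-R,R)$, put $\tilde g=g\circ\sinh$ and
$$Q_1(g)=\int_0^\infty\!\!\int_{\mathbb R}\omega^{D-1}e^{-(\omega^2+b^2)/2}\Big(\int g(s)\phi(\omega s+b)\,ds\Big)^2db\,d\omega .$$
Set $p=D-4j$. We write $\approx$ between quadratic forms if, for every $\epsilon>0$, they differ by at most $\epsilon[\tilde g]_p^2+C_\epsilon[\tilde g]_{p-1}^2$. Changing a vector of norm $O([\tilde g]_p)$ by one of norm $O([\tilde g]_q)$, with $q<p$, preserves its squared norm up to $\approx$. We call a term *negligible* if it is $O([\tilde g]_q)$ for every $q$.

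**Lemma 8.** *Let $\psi_*(\tau)=\exp(-\frac{a^2}4\operatorname{sech}^2\tau)$ and $c_1=4^{j+1}\pi^2|c_0|^2a^{D-2j-1}e^{a^2/3}$. Then*
$$Q_1(g)\approx c_1\big[\psi_*\cosh^{1-D/2}\tilde g\big]_p^2\qquad\text{and}\qquad Q_1(g)\asymp[\tilde g]_p^2 .$$

*Proof. Step 1: reduction to the poles.* Fix $\varphi_0,\dots,\varphi_{j-1}\in C_c^\infty(-R,R)$ dual to the monomials $1,\dots,s^{j-1}$. Then
$$g=g_1^{(j)}+\sum_{i<j}\Big(\int s^ig\,ds\Big)\varphi_i,\qquad g_1\in C_c^\infty(-R,R).$$
Put $h=\tilde g_1$. By Lemma 7, the moments are negligible and $[h]_{q+6j}\le C[\tilde g]_q$ for every $q$. Integration by parts lets us replace the inner integral in $Q_1$ by $\omega^j\int g_1(s)\phi^{(j)}(\omega s+b)ds$.

Let $r=(\omega^2+b^2)^{1/2}$. For $|\operatorname{Im}\tau|<\pi/2$, the point $z=\omega\sinh\tau+b$ satisfies
$$|\operatorname{Im}z|\le\tan|\operatorname{Im}\tau|\,\big(\omega^2+(\operatorname{Re}z-b)^2\big)^{1/2}\le\tan|\operatorname{Im}\tau|\,(r+|\operatorname{Re}z|).$$
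Fix $a''\in(a,a')$. For some $\delta_0>0$, the function $\phi_1(\omega\sinh\tau+b)$ is therefore holomorphic within distance $\min(a''/r,\delta_0)$ of $J$, with a bound polynomial in $r$. Since
$$\min_r\,(r^2/2+2a''\lambda/r)=\tfrac32(2a''\lambda)^{2/3},$$
Lemma 7(i) shows that the contribution of $\phi_1$ is negligible. What remains is
$$2\omega^{j-1}\operatorname{Re}\Big(c_0\int\frac{g_1(s)}{s-\zeta}\,ds\Big),\qquad\zeta=\frac{ia-b}\omega .$$

*Step 2: separation of the Gaussian weight.* Outside a null set, write $\zeta=\sinh z$ with $z=\beta+i\theta$ and $0<\theta<\pi/2$. Direct calculation gives
$$\omega=\frac a{\cosh\beta\sin\theta},\qquad r^2=a^2(\cot^2\theta+\operatorname{sech}^2\beta),\qquad db\,d\omega=\frac{\omega^3}a|\cosh z|^2d\beta\,d\theta .$$
Outside the rectangle $|\beta|<\ell+2$, $\theta<1$, we have $\omega|\sinh\tau-\zeta|\ge c\,\omega(1+|\zeta|)\ge ca$ for $\tau$ within distance $1/2$ of $J$. That region is negligible by Lemma 7(i).

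Inside the rectangle, use $\cot^2\theta=\theta^{-2}-\frac23+O(\theta^2)$ and put $\psi=\psi_*\cosh^{1-D/2-j}$. Then
$$\omega^{D+2j-3}e^{-r^2/2}db\,d\omega=a^{D+2j-1}e^{a^2/3}\psi(\beta)^2\,\theta^{-D-2j}e^{-a^2/(2\theta^2)}(1+O(\theta))\,d\beta\,d\theta .$$

*Step 3: the leading form.* Let $F_h(z)=\int h(\tau)(\tau-z)^{-1}d\tau$. As a function of $\beta$, it has Fourier transform $2\pi i\,1_{\lambda>0}e^{-\theta\lambda}\hat h(\lambda)$. Hence
$$\int|2\operatorname{Re}(c_0F_h)|^2d\beta=2|c_0|^2\int|F_h|^2d\beta=4\pi^2|c_0|^2\|e^{-\theta|\partial|}h\|^2.\tag{15}$$
The function
$$\frac{\psi(z)\cosh\tau}{\sinh\tau-\sinh z}-\frac{\psi(\tau)}{\tau-z}$$
is holomorphic for $|\operatorname{Im}\tau|,|\operatorname{Im}z|<\pi/2$, so it contributes a negligible term. The same holds with $\psi$ replaced by $1$.

By (15), an extra factor $O(\theta)$ lowers the index $q$. We may therefore drop the factor $1+O(\theta)$, move $\psi(\beta)$ inside the real part, and replace it by $\psi(z)$. This leaves $|2\operatorname{Re}(c_0F_{\psi h})|^2$. Extending the $\beta$-integral to $\mathbb R$ is negligible by Lemma 7(i), with $M\le C/\langle\beta\rangle$. Thus
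$$Q_1(g)\approx4\pi^2|c_0|^2a^{D+2j-1}e^{a^2/3}\,[\psi h]_{D+2j}^2 .$$
By (13), $W_{D+2j}\sim(2|\lambda|/a^2)^jW_p$. Moreover, $(\psi h)^{(j)}-\psi\cosh^j\tilde g$ consists of negligible terms and of derivatives of $h$ of order less than $j$ with analytic coefficients. Its $[\cdot]_p$ norm is $O([\tilde g]_{p-6})$. The first assertion follows.

*Step 4: the lower bound.* Lemma 7(ii) now gives $Q_1(g)\le C[\tilde g]_p^2$ and
$$[\tilde g]_p^2\le CQ_1(g)+C[\tilde g]_{p-1}^2.\tag{16}$$
Suppose $[\tilde g_n]_p=1$ and $Q_1(g_n)\to0$. Along a weakly convergent subsequence, Lemma 7(i) defines $\mathcal L(\varphi)=\lim\int\tilde g_n\varphi$ for $\varphi$ holomorphic near $J$. This functional is continuous under uniform convergence on any complex neighbourhood of $J$.

By Fatou's lemma and continuity, $\mathcal L$ annihilates $\cosh\tau\,\phi(\omega\sinh\tau+b)$ for all $\omega>0$ and $b$. Expand at $\omega=0$. Since $\phi$ is not a polynomial, $\mathcal L$ annihilates every $\cosh\tau\sinh^l\tau$. By Runge's theorem in the variable $\sinh\tau$, it annihilates every $e^{-i\lambda\tau}$.

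The Fourier transforms of the $\tilde g_n$ thus tend to zero pointwise, and they are locally bounded by Lemma 7(i). Since $W_{p-1}/W_p\to0$, we get $[\tilde g_n]_{p-1}\to0$. This contradicts (16). ∎

Put $\nu=(D-1)/2$ and $V(\tau)=-\nu(\nu-1)\operatorname{sech}^2\tau$. For a large constant $\kappa\ge1$, define
$$\Lambda=(\kappa-\Delta_{\mathbb H})^{1/2},\qquad\Lambda_0=(\kappa+\nu^2-\partial_\tau^2)^{1/2},\qquad\Lambda_1=(\Lambda_0^2+V)^{1/2}.$$
The next lemma uses a conjugation argument of Combes–Thomas type to show that $V$ is of lower order.

**Lemma 9.** *For $h\in L^2(\mathbb R)$ and every $q$, we have $\|W_q(\Lambda_1)h\|\asymp[h]_q$. If $G$ is continuous and $G\sim W_p$, then for every $\epsilon>0$,*
$$\|G(\Lambda_1)h-W_p(|\partial|)h\|\le\epsilon[h]_p+C_\epsilon[h]_{p-1}.$$

*Proof.* The symbol of $\Lambda_0$ is 1-Lipschitz, and $\hat V(\lambda)=O(\langle\lambda\rangle e^{-\pi|\lambda|/2})$. Hence $\|e^{\theta\Lambda_0}Ve^{-\theta\Lambda_0}\|\le M$ for $0\le\theta\le1$, with $M$ independent of $\kappa$. Take $\kappa\ge2M$. Expand the second resolvent in
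$$\Lambda_1-\Lambda_0=\frac1\pi\int_0^\infty s^{1/2}\big((\Lambda_0^2+s)^{-1}-(\Lambda_1^2+s)^{-1}\big)ds$$
as a Neumann series. After conjugation by $e^{\theta\Lambda_0}$, the difference of resolvents has norm at most $2M(\kappa+s)^{-2}$. So $E(\theta)=e^{\theta\Lambda_0}(\Lambda_1-\Lambda_0)e^{-\theta\Lambda_0}$ is bounded and norm continuous on $[0,1]$.

Solve $Y'=-E(\theta)Y$ with $Y(0)=I$. Uniqueness in Duhamel's equation gives $e^{-\theta\Lambda_1}=e^{-\theta\Lambda_0}Y(\theta)$. Take adjoints and use that $\Lambda_0-|\partial|$ is a bounded multiplier. We obtain
$$e^{-\theta\Lambda_1}=Y_\theta\,e^{-\theta|\partial|},\qquad\|Y_\theta^{\pm1}-I\|\le C\theta .$$
The first assertion follows from the integral defining $W_q^2$.

By Laplace's method, $W(\lambda)=c\int_0^1\theta^{-1-p/2}e^{-a^2/(4\theta^2)-\theta|\lambda|}d\theta$ satisfies $W\sim W_p$ for a suitable $c$. Cauchy–Schwarz gives
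$$\|W(\Lambda_1)h-W(|\partial|)h\|\le C\int_0^1\theta^{-p/2}e^{-a^2/(4\theta^2)}\|e^{-\theta|\partial|}h\|\,d\theta\le C[h]_{p-1/2}.$$
Finally, $|G-W|$, $|W_p-W|$ and $W_{p-1/2}$ are each at most $\epsilon W_p+C_\epsilon W_{p-1}$. ∎

*Completion of the proof.* From now on we pair test functions using hyperbolic volume, which replaces $u$ by $u/\langle x\rangle$ in the definitions of $Q$ and $u^\sharp$. Put
$$g_\xi=\mathcal R(u/\langle x\rangle)(\xi,\cdot),\qquad U_\xi u=\cosh^{1-\nu}\tilde g_\xi .$$
Polar coordinates in $w$ and Lemma 8 give
$$Q(u)=(2\pi)^{-(D+1)/2}\int Q_1(g_\xi)\,d\xi\asymp\int[U_\xi u]_p^2\,d\xi.\tag{17}$$

On functions of $\tau=\operatorname{arcsinh}(\xi\cdot x)$, the operator $\Delta_{\mathbb H}$ acts as $\partial_\tau^2+2\nu\tanh\tau\,\partial_\tau$. Conjugation by $\cosh^\nu\tau$ turns this into $\partial_\tau^2-\nu^2-V$. By duality, $U_\xi\Lambda^2=\Lambda_1^2U_\xi$ on test functions.

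We use two standard facts from the wave-equation functional calculus [18]. The operator $\cos(t\Lambda)$ propagates supports at unit speed. Also, $\Lambda^{-s}$ is locally pseudodifferential with principal symbol $|k|_x^{-s}$, and $\|\Lambda^{-s}v\|\asymp\|v\|_{H^{-s}}$ for $v$ supported in a fixed ball.

Choose a real bump function of small support with the derivative bounds used in Lemma 7. Let $\varkappa$ be the squared modulus of its Fourier transform, normalized to have integral one, and put $G_q=W_q*\varkappa$. Then $G_q$ is positive and even, and $\hat G_q$ has small support. By (13), (14) and dominated convergence, $G_q\sim W_q$.

The formula $G_q(\Lambda)=(2\pi)^{-1}\int\hat G_q(t)\cos(t\Lambda)dt$ shows that $G_q(\Lambda)u$ is smooth and supported in a fixed compact subset of $B_{2R}$. Uniqueness for the one-dimensional wave equation gives $U_\xi G_q(\Lambda)u=G_q(\Lambda_1)U_\xi u$.

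For functions $v$ supported in a fixed ball, $\|\mathcal Rv\|_{L^2}\asymp\|v\|_{H^{-\nu}}$ [19]. Together with Lemma 9, this gives
$$\int[U_\xi u]_q^2\,d\xi\asymp\int\|U_\xi G_q(\Lambda)u\|^2d\xi\asymp\|\Lambda^{-\nu}W_q(\Lambda)u\|^2=:N_q(u)^2.\tag{18}$$
Put $v=G_p(\Lambda)u$. Then $N_p(u)\asymp\|v\|_{H^{-\nu}}$ and $N_{p-1}(u)\asymp\|v\|_{H^{-\nu-1/6}}$. By Rellich's theorem, a form bounded by $\epsilon N_p^2+C_\epsilon N_{p-1}^2$ for every $\epsilon$ is compact relative to $N_p^2$. We now use $\approx$ for equality modulo compact forms.

The function $\psi_*\cosh^{-1/2}$ has an exponentially decaying Fourier transform. By (14), its commutator with $W_p(|\partial|)$ is bounded from $[\cdot]_{p-2}$ to $L^2$. Lemmas 8 and 9 therefore give
$$\int Q_1(g_\xi)\,d\xi\approx c_1\int\|\psi_*\cosh^{-1/2}U_\xi v\|^2d\xi=c_1\iint\eta(s)\,|\mathcal R(v/\langle x\rangle)(\xi,s)|^2ds\,d\xi,$$
where $\eta(s)=\langle s\rangle^{1-D}\exp(-a^2/(2\langle s\rangle^2))$.

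The operator $\mathcal R^*\eta\mathcal R$ has kernel $\int\eta(\xi\cdot x)\delta(\xi\cdot(x-y))d\xi$, and hence symbol $2(2\pi)^{D-1}|k|^{1-D}\eta(k^\circ\!\cdot x)$. The last double integral is thus the form on $L^2(\mathbb H)$ of an operator with principal symbol
$$2(2\pi)^{D-1}\,|k|_x^{1-D}\,\langle x\rangle^{-1}\exp\big(-a^2|k|^2/(2|k|_x^2)\big).$$
Over $B_{2R}$, this is also the principal symbol of $2(2\pi)^{D-1}\Lambda^{-\nu}e^{-2\Gamma}\Lambda^{-\nu}$. Indeed, the power series shows that, modulo a compact operator, exponentiating $\Gamma$ exponentiates its principal symbol. Hence
$$Q(u)\approx2(2\pi)^{(D-3)/2}c_1\,\|e^{-\Gamma}\Lambda^{-\nu}G_p(\Lambda)u\|^2 .$$

By (5) and (13),
$$2(2\pi)^{(D-3)/2}c_1\,\lambda^{1-D}G_p(\lambda)^2\sim1/\rho(\lambda).$$
Also $\rho(\sqrt{\kappa+t})\sim\rho(\sqrt{1+t})$ as $t\to\infty$. It follows that
$$Q(u)\approx\big\|e^{-\Gamma}\rho\big(\sqrt{1-\Delta_{\mathbb H}}\big)^{-1/2}u\big\|^2=\|u^\sharp\|^2 .$$
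Finally, (17) and (18) give $Q(u)\asymp N_p(u)^2\asymp\|u^\sharp\|^2$. Both hypotheses of Lemma 5 hold. ∎

### F. Proofs of the Remaining Statements

*Proof of Corollary 2.* Integration by parts in (9) gives, for some $l$,
$$e^{-\mu^2/4}\Phi(t+i\mu/2)=(it)^{-n-1}\sum_id_ie^{-(z_i-\mu)^2/4}e^{-itz_i}+O(\langle\mu\rangle^l|t|^{-n-2}).$$
Insert this in (3) and substitute $t=|k|/s$. After multiplication by $|k|^{D+2n+1}$, the error is $O(1/|k|)$. The cross terms tend to zero by the Riemann–Lebesgue lemma, uniformly for $k^\circ\!\cdot x$ in a compact set. This proves the asymptotic formula. The same expansion at $\mu=0$ proves (2).

By (8), $\sigma^{-1/2}$ is now an elliptic symbol of order $(D+2n+1)/2$ and type $(1-\epsilon,\epsilon)$ for small $\epsilon$. Elliptic regularity [15] gives $\mathcal G=H^{(D+2n+1)/2}(\mathbb R^D)$. ∎

*Proof of Proposition 3.* If (2) holds, apply Theorem 1. Conversely, suppose all smooth functions have finite cost, and extend the forms to complex functions. The closed graph theorem gives $\mathcal C_X(u)\le C\|u\|_{C^l}^2$ for some $l$ and all smooth $u$ supported in $X$.

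Take $u=\chi(\lambda x)e^{ik_0\cdot x}$, where $\chi$ is a fixed bump function and $|k_0|=\lambda^2$ is large. Since $\|u\|_{L^2}^4\le\mathcal C_X(u)Q(u)$, we have $Q(u)\ge c\lambda^{-N'}$ for some $N'$. By (7),
$$Q(u)=(2\pi)^{-D}\int\Big\|\int\bar u(x)e^{ik\cdot x}A(x,k)\,dx\Big\|^2dk .$$
The region $|k-k_0|>\lambda^2/2$ contributes $O(\lambda^{-\infty})$, by integration by parts in $x$. In the remaining region, Taylor expansion at $x=0$ and (8) give $\|A(x,k)\|^2\le C_qm(0,k)^{1/2}+C_q\lambda^{-q}$ on the support of $u$, for every $q$. Splitting (3) at $|t|=\lambda$ gives $m(0,k)\le CT(\lambda)+O(\lambda^{-\infty})$ there.

Therefore $Q(u)\le C_qT(\lambda)^{1/2}+C_q\lambda^{-q}$. Taking $q>N'$ proves (2) for large $\lambda$, and monotonicity of $T$ gives the rest. ∎

*Proof of Proposition 4.* Suppose the costs are bounded. Then $F(x-y)=\mathbb E[c_y\,\phi(\xi\cdot x-\gamma)]$ on $X$, with $\mathbb Ec_y^2\le C$. Both sides are real analytic in $x$, so they agree on $\mathbb R^D$. For $|\beta|=n$, Cauchy–Schwarz gives
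$$|\partial^\beta F(x)|^2\le C\,\mathbb E\,\phi^{(n)}(\xi\cdot(x+y)-\gamma)^2 .$$
As $y\to\infty$ along a ray, the right side tends to zero by dominated convergence. So $F$ is a polynomial, which is impossible for a nonzero element of $L^2$. ∎
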